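# A Four–Thirds Law for Rank–Deficient Gauss–Newton Iterations under a Row–Space Mysovskii Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

For Jacobians of full column rank, the refined Gauss–Newton–Mysovskii theorem of Deuflhard and Potra gives the convergence radius $\sigma=2(1-\lambda)/\omega$, where $\omega$ is an invariant Lipschitz constant and $\lambda<1$ measures the residual. We consider $C^2$ mappings whose Jacobian has constant deficient rank, with the Lipschitz condition imposed only on directions in the row space. A counter–example shows that iterates starting at a distance of order $(1-\lambda)^{4/3}/\omega$ from a solution can drift out of the ball of radius $\sigma$. Conversely, from a small multiple of this distance they stay in that ball and converge, provided that the rank is one or that the hypotheses hold on a ball of radius $2/\omega$. No bound on the variation of the nullspace projection is assumed: a Hölder estimate for it follows from the hypotheses.

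## 1. Introduction

DEUFLHARD/POTRA [5] proved that the Gauss–Newton method with Jacobians of full column rank converges throughout the ball of radius $\sigma=2(1-\lambda)/\omega$ about a stationary point $x^*$, and that $x^*$ is the only stationary point in this ball. They showed that uniqueness is lost for deficient rank. They left open a convergence theory for that case, suggesting a Lipschitz condition on the nullspace projection. The rank–deficient iteration goes back to BEN–ISRAEL [1]. It has been analyzed by HÄUSSLER [7], DEDIEU/KIM [3], XU/LI [10], GONÇALVES/OLIVEIRA [6] and ZENG [11], under assumptions that control the variation of the Jacobian in all directions. The semilocal Theorem 2.2 of [5], a variant of a result of DEUFLHARD/HEINDL [4], restricts its Lipschitz condition to the row space, where the corrections lie. However, it locates the iterates by adding up the lengths of the corrections. In a domain of radius $\sigma$ it therefore admits only first corrections of size $O((1-\lambda)^2/\omega)$.

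The aim of this paper is to determine how far the refined theorem can be extended under the row–space condition, for $C^2$ mappings of constant rank. We construct examples in which iterates starting at a distance $\rho\ll\sigma$ from $x^*$ travel a distance of order $\omega^{1/2}\rho^{3/2}/(1-\lambda)$ along the solution set. Hence no theorem on the ball of radius $\sigma$ can guarantee a convergence radius of larger order than $(1-\lambda)^{4/3}/\omega$. We also prove that this drift is the worst possible if the rank is one, or if the hypotheses hold on a ball of radius $2/\omega$. For higher rank and hypotheses on the ball of radius $\sigma$ only, we obtain a radius of order $(1-\lambda)^{5/3}/\omega$, so that a gap remains in that case. The main step is to show that the row–space condition by itself bounds the rotation of the nullspace.

## 2. Level Sets under a Row–Space Lipschitz Condition

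Let $F:D\subset\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable on an open convex set $D$, and let $F'(x)$ have the same rank $r\ge1$ for all $x\in D$. For the problem $\|F(x)\|^2=\min$ we study the iteration

$$x^{k+1}=x^k+\Delta x^k,\qquad \Delta x^k=-F'(x^k)^+F(x^k). \tag{2.1}$$

All norms are Euclidean. We write

$$H_x=\mathcal R(F'(x)^+),\qquad V_x=\ker F'(x),\qquad S_x=\{z\in D:F(z)=F(x)\},$$

and $P_x$, $Q_x$, $\Pi_x$ for the orthogonal projections onto $H_x$, $V_x$, $\mathcal R(F'(x))$. Let $x^*$ be stationary, i.e. $F'(x^*)^TF(x^*)=0$. Our hypotheses, with $\omega>0$, $0\le\lambda<1$ and $0<R\le2/\omega$, are

$$\begin{aligned}
&a)\quad \|F'(x)^+(F'(x+sv)-F'(x))v\|\le s\omega\|v\|^2\qquad \forall s\in(0,1),\ \ x,\,x+v\in D,\ \ v\in H_x,\\
&b)\quad \|(F'(x)^+-F'(x^*)^+)F(x^*)\|\le\lambda\|x-x^*\|\qquad\forall x\in D,\\
&c)\quad B_R(x^*):=\{x:\|x-x^*\|<R\}\subset D.
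\end{aligned}\tag{2.2}$$

Here a) is the row–space condition (2.19.b) of [5], and b) is (2.25.b) of [5]. Put $\delta=1-\lambda$ and $\sigma=2\delta/\omega$.

**Theorem 2.1** [5, Theorem 2.5]. *If $r=n$ and (2.2) holds with $R=\sigma$, then for every $x^0\in B_\sigma(x^*)$ the iterates remain in $B_\sigma(x^*)$ and converge to $x^*$.*

From now on $r<n$. The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on $m,n,r$. The substitution $x\mapsto x^*+Rx$ multiplies $\omega$ by $R$ and preserves $\lambda$. For the rest of this section we therefore take

$$x^*=0,\qquad R=1,\qquad\omega\le2,$$

and write $B_t=B_t(0)$. Condition b) is not needed until Section 3.

Call $(x,z)$ a *normal pair* if $z-x\in H_x$. Integration of (2.2.a) gives

$$\|F'(x)^+(F(z)-F(x))-(z-x)\|\le\tfrac\omega2\|z-x\|^2\qquad\text{for normal pairs }(x,z). \tag{2.3}$$

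By the rank theorem, each level set is a closed submanifold of $D$ with tangent spaces $V_x$, and $\Pi_x$ is locally constant on it. If $q$ is a point of a level set nearest to $z$, then $(q,z)$ is normal. We also use that $F'(x)^+$ is $C^1$, and that $\|P_z-P_x\|=\|P_zQ_x\|$ because the ranks are equal.

We first compare the Jacobians at two points of one level set. The argument combines a Koenigs–type linearization of the Gauss–Newton flow with a radial estimate, in the spirit of the comparison with cones of CRANDALL/EVANS/GARIEPY [2]. Let $g(t)=t/(1-\omega t)$.

**Lemma 2.2** *Let $x,x'\in B_{1/100}$ with $F(x)=F(x')$, and let $T=F'(x')^+F'(x):H_x\to H_{x'}$.*

*a) We have $\Pi_x=\Pi_{x'}$. Hence $T$ is invertible and $F'(x')^+=TF'(x)^+$. Moreover*

$$\kappa(x,x'):=\max\{\|T\|,\|T^{-1}\|\}-1\le C\|x-x'\|^{1/2}.$$

*b) For $h\in H_x$ with $\|h\|\le1/10$ there is a normal pair $(z,x)$ with*

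$$\|z-x\|\le g(\|h\|),\qquad\|Th\|\le g(\|z-x'\|).$$

*c) For $z\in B_{1/100}$,*

$$\operatorname{dist}(x',S_z)\le C\|z-x\|,\qquad\|F(z)-F(x)\|\le\|F'(x)\|\,g(\|z-x\|).$$

**Proof.** Put $y=F(x)$ and $N(z)=F'(z)^+(F(z)-y)$, and fix a center $p\in\{x,x'\}$. For $z\in B_{1/2}$ let $e=z-p$ and $b=Q_ze$. The pair $(z,p+b)$ is normal, and

$$F(p+b)-y=\int_0^1(F'(p+sb)-F'(z))b\,ds.$$

Thus (2.3) yields

$$\|N(z)-P_ze\|\le\tfrac\omega2\|e\|^2+M\|e\|\|b\|$$

with some $M$ depending on $F$. Define the $C^1$ vector fields

$$X^\pm(z)=\pm N(z)-\mu Q_z(z-p),\qquad\mu=3+M^2/(2\omega).$$

Since $M\|e\|^2\|b\|\le\frac\omega2\|e\|^3+\frac{M^2}{2\omega}\|b\|^2$, we obtain

$$\langle X^\pm(z),e\rangle\le\pm\|e\|^2+\omega\|e\|^3,$$

an inequality in which $M$ no longer appears. Integrating it, we find for the flows $\varphi^\pm_\tau$, $\tau\ge0$,

$$\begin{aligned}
\|\varphi_\tau^-(z)-p\|&\le\min\{\|z-p\|,\ \mathrm e^{-\tau}g(\|z-p\|)\}&&\text{if }z\in B_{1/4},\\
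\|\varphi_\tau^+(z)-p\|&\le g(\mathrm e^\tau\|z-p\|)&&\text{if }\mathrm e^\tau\|z-p\|\le1/8 .
\end{aligned}\tag{2.4}$$

We have $X^-(z)=-(P_p+\mu Q_p)e+O(\|e\|^2)$, where in this proof $O$ may depend on $F$. By (2.4) and variation of constants, the limit

$$\psi_p(z)=\lim_{\tau\to\infty}\mathrm e^\tau(\varphi^-_\tau(z)-p)\in H_p$$

exists uniformly on $B_{1/4}$, and $\psi_p(z)=P_p(z-p)+O(\|z-p\|^2)$. Furthermore

$$\|\psi_p(z)\|\le g(\|z-p\|),\qquad F'(p)\psi_p(z)=\lim_{\tau\to\infty}\mathrm e^\tau\big(F(\varphi_\tau^-(z))-y\big). \tag{2.5}$$

Next, the derivatives of both flows map nullspace vectors to nullspace vectors. Indeed, $Y(z):=F'(z)X^\pm(z)=\pm\Pi_z(F(z)-y)$ is locally constant on level sets, so $Y'=Y'F'^+F'$. Therefore $u(\tau)=(F\circ\varphi_\tau^\pm)'(z)v$ solves the linear equation $\dot u=(Y'F'^+)(\varphi^\pm_\tau(z))\,u$, and it vanishes if $v\in V_z$. By (2.5), $\psi_p$ is then locally constant on level sets.

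Let $\zeta:[0,\tau]\to B_{1/4}$ be any $C^1$ curve with $\dot\zeta+N(\zeta)\in V_\zeta$. For $\tau'\ge\tau$, the curve $s\mapsto\varphi^-_{\tau'-s}(\zeta(s))$ has derivative $(\varphi^-_{\tau'-s})'(\dot\zeta-X^-(\zeta))$, which is a nullspace vector. So $F$ is constant along it. Taking $\tau'=\tau$ and $\tau'\to\infty$ gives

$$F(\zeta(\tau))=F(\varphi_\tau^-(\zeta(0))),\qquad\psi_p(\zeta(0))=\mathrm e^\tau\psi_p(\zeta(\tau)). \tag{2.6}$$

This applies to reversed trajectories of $X^+$, and also to trajectories of the field $X^-$ belonging to the other center. The latter choice and (2.5) show that

$$F'(x)\psi_x=F'(x')\psi_{x'},\qquad\psi_{x'}=T\psi_x\qquad\text{on }B_{1/5}. \tag{2.7}$$

For b), take $p=x$. The points $\varphi^+_\tau(x+\mathrm e^{-\tau}h)$ lie within $g(\|h\|)$ of $x$, and by (2.6) their images under $\psi_x$ tend to $h$. Hence the compact set

$$\{z:\ \|z-x\|\le g(\|h\|),\ \psi_x(z)=h\}$$

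is nonempty. A point $z$ of this set nearest to $x$ is a local minimizer of the distance to $x$ on $S_z$, so $(z,x)$ is normal. Now (2.5) and (2.7) give b).

Equation (2.7) also gives $F'(x)h\in\mathcal R(F'(x'))$, whence $\Pi_x=\Pi_{x'}$. Taking $\|h\|=\frac12\|x-x'\|^{1/2}$ in b), and then interchanging $x$ and $x'$, proves a).

For c), take $p=x'$. The curve $\tau\mapsto\varphi^+_\tau(\varphi^-_\tau(z))$ has the nullspace vector $(\varphi_\tau^+)'(X^++X^-)$ as its derivative, so it stays in $S_z$. Letting $\tau\to\infty$ in (2.4), we get

$$\operatorname{dist}(x',S_z)\le g(\|\psi_{x'}(z)\|)=g(\|T\psi_x(z)\|)\le C\|z-x\|.$$

Finally, along $\varphi^-_\tau$ we have $\frac d{d\tau}\|F-y\|^2=-2\|\Pi(F-y)\|^2\ge-2\|F-y\|^2$. Thus $\mathrm e^\tau\|F-y\|$ is nondecreasing, and (2.5) with $p=x$ gives the last assertion. ■

It follows that the level sets are nearly parallel on a ball of absolute size.

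**Lemma 2.3** *There is an absolute constant $a\in(0,10^{-3})$ such that the following holds for $x,x',z\in B_a$ with $F(x)=F(x')$.*

*a) $\|T\|\le2$ and $\|x'-x\|\le2\|Q_z(x'-x)\|$.*

*b) For $w\in V_x$ with $\|w\|\le2a$ there is $z'\in S_z$ with $Q_x(z'-z)=w$ and $\|z'-z\|\le2\|w\|$.*

*c) If $h=z-x\in H_x$, then $\operatorname{dist}(x'+Th,S_z)\le C\omega\|h\|^2$.*

**Proof.** We work in a sufficiently small ball of absolute radius. Let $e\in H_x$ be a unit vector, let $s>0$ be small, and let $q\in S_x$ be nearest to $x+se$. Then $\|q-x\|\le2s$. Applying (2.3) to the normal pairs $(x,x+se)$ and $(q,x+se)$, and using Lemma 2.2 a), we find

$$\|x+se-q\|\ge s(1-\kappa(x,q)-Cs).$$

Put $d=\|x'-x\|$. Squaring $\|x+se-x'\|\ge\|x+se-q\|$ gives

$$\langle e,x'-x\rangle\le\frac{d^2}{2s}+\min\{\langle e,q-x\rangle,\ s\kappa(x,q)+Cs^2\}. \tag{2.8}$$

With $s=d^{4/5}$ and $\kappa(x,q)\le Cs^{1/2}$, this yields

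$$\|P_x(x'-x)\|\le C\|x'-x\|^{6/5}. \tag{2.9}$$

We now use a degree argument of the kind employed by STRZELECKI/VON DER MOSEL [9]. For small $\ell>0$, consider the map $u\mapsto Q_x(u-x)$ from

$$\{u\in S_x:\ \|u-x\|<5\ell,\ \|Q_x(u-x)\|<2\ell\}$$

to the open ball of radius $2\ell$ in $V_x$. By (2.9) it is proper, and $0$ is a regular value whose only preimage is $x$. Its degree modulo 2 is one, so it is onto. Hence for every unit vector $w\in V_x$ there is $u\in S_x$ with $\|u-x-\ell w\|\le C\ell^{6/5}$.

Given $z\ne x$, choose $\ell=\|z-x\|^{5/6}$. Lemma 2.2 c) provides $z'\in S_z$ with $\|z'-u\|\le C\ell^{6/5}$, so that $\|z'-z-\ell w\|\le C\ell^{6/5}$. Applying (2.9) to $z,z'$ gives $\|P_zw\|\le C\ell^{1/5}$. Thus

$$\|P_z-P_x\|\le C\|z-x\|^{1/6}. \tag{2.10}$$

Choose $a$ so small that on $B_{6a}$ we have $\kappa\le1$, $\|P_z-P_x\|\le\frac14$ and $\|P_x(x'-x)\|\le\frac14\|x'-x\|$. Then a) holds. For b), solve $\dot\zeta=(Q_x|_{V_\zeta})^{-1}w$, $\zeta(0)=z$, and take $z'=\zeta(1)$. The inverse here has norm at most 2.

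For c), apply b) at $x'$ with $w=Q_{x'}(x'-z)$. This gives a point $x'+h'\in S_z$ with $h'\in H_{x'}$ and $\|h'\|\le6a$. By (2.3) at $x'$ and at $x$,

$$\|h'-Th\|\le\tfrac\omega2\|h'\|^2+\omega\|h\|^2.$$

This implies first $\|h'\|\le6\|h\|$, and then c). ■

For normal pairs the exponent in (2.10) can be raised to $1/2$. Section 4 will show that it cannot be raised further.

**Proposition 2.4** *Let $\nu=\omega$ if $r=1$, and $\nu=1$ otherwise. Every normal pair $(x,z)$ in $B_{a/2}$ satisfies*

$$\|P_z-P_x\|\le C(\nu\|z-x\|)^{1/2}. \tag{2.11}$$

**Proof.** *The case $r=1$.* Put $G(x)=\|F'(x)\|$, $t=\|z-x\|>0$, $\varepsilon=\omega t$ and $Y=F(z)-F(x)$. By (2.3), $\|Y\|\ge(1-\varepsilon)G(x)t$. Let $q\in S_z$ be nearest to $x$. Since $\Pi_q=\Pi_z$, (2.3) and Lemma 2.2 c) at $q$ give

$$\|\Pi_zY\|\ge(1-\varepsilon)G(q)\|q-x\|\ge(1-\varepsilon)^2\|Y\|\ge(1-\varepsilon)^3G(x)t.$$

Choose $v\in H_z$ of length $t$ such that $F'(z)v$ is a positive multiple of $\Pi_zY$. Then

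$$(1-\varepsilon)G(z)t+(1-\varepsilon)^3G(x)t\le\|\Pi_z(F(z+v)-F(x))\|\le G(x)\,g(2t).$$

Hence $G(z)\le(1+C\varepsilon)G(x)$. On the other hand, (2.2.a) implies

$$(1-\varepsilon)t\le\|F'(x)^+F'(z)(z-x)\|\le\frac{G(z)}{G(x)}\|P_z(z-x)\|.$$

Therefore $\|P_z-P_x\|^2=1-\|P_z(z-x)\|^2/t^2\le C\varepsilon$.

*The general case.* We argue by contradiction at the worst scale, as in the method of SIMON [8]. Let $A$ be the maximum of

$$W^{1/2}\,\frac{\|P_z-P_x\|}{\|z-x\|^{1/2}},\qquad W=a-\max\{\|x\|,\|z\|\},$$

over all normal pairs in $\overline B_a$. It is attained because $P$ is $C^1$. It suffices to bound $A$ by an absolute constant.

Suppose that $A\to\infty$ along a sequence of mappings, whose dimensions may vary. The symbols $O$ and $o$ now refer to this sequence. Let $(x_0,z_0)$ be a maximizing pair with weight $W$, and put

$$t=\|z_0-x_0\|,\qquad\theta=\|P_{z_0}-P_{x_0}\|\le1.$$

From $\theta^2W=A^2t$ we get $t=o(\theta^2)$ and $t=o(W)$. By maximality, all normal pairs within $O(t)$ of $x_0$ eventually satisfy

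$$\|P_z-P_x\|\le2\theta\,(\|z-x\|/t)^{1/2}. \tag{2.12}$$

Call $x,x'$ *close* if $F(x)=F(x')$, $\|x-x_0\|\le Lt$ and $\|x'-x\|\le L\theta t$. Steps 1–3 hold uniformly over close points, for every fixed $L$. The number $K\ge1$ below is also fixed but arbitrary.

*Step 1: $P_x(x'-x)=O(\theta^2t)$.* Let $e,s,q$ be as in (2.8), with $s=O(t)$, and put $z=x+se$. Lemma 2.3 a) and (2.12) for the pairs $(x,z)$ and $(q,z)$ give

$$\|q-x\|\le2\|Q_z(z-x)\|+2\|Q_z(z-q)\|\le8\theta t\,(s/t)^{3/2}. \tag{2.13}$$

For $0<d\le L\theta t$, let $\gamma(d)$ be the supremum of $\|P_x(u-x)\|$ over $u\in S_x$ with $\|u-x\|\le d$. Choose $s$ so that the right side of (2.13) equals $d/2$. The first alternative in (2.8) gives

$$\gamma(d)\le C\theta^2t\,\Big(\frac d{\theta t}\Big)^{4/3}+\gamma(d/2).$$

Iterating this inequality proves Step 1.

*Step 2: $\kappa(x,x')=o(\theta^2)$.* For $h\in H_x$ of length $Kt$, take $z$ from Lemma 2.2 b). Then $\|z-x\|\le Kt+O(t^2)$, and eventually $\|Q_x(z-x)\|\le6K^{3/2}\theta t$ by (2.12). Splitting $\langle z-x,x'-x\rangle$ along $H_x\oplus V_x$ and using Step 1, we obtain

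$$\|z-x'\|^2\le K^2t^2+C_LK^{3/2}\theta^2t^2+O(t^3),$$

where $C_L$ depends on $L$ but not on $K$. Hence $\|T\|\le1+C_LK^{-1/2}\theta^2+O(t)$. Since $t=o(\theta^2)$, $K$ is arbitrary, and $x,x'$ can be interchanged, Step 2 follows.

*Step 3: $P_x(x'-x)=o(\theta^2t)$.* Use the second alternative in (2.8) with $s=Kt$. By (2.13), $x$ and $q$ are close for a suitable fixed value of $L$. Step 2 therefore gives

$$\|P_x(x'-x)\|\le\frac{L^2}{2K}\theta^2t+o(\theta^2t),$$

and again $K$ is arbitrary.

*Step 4.* From now on $x=x_0$. By Lemma 2.3 b) and Step 3, every unit vector $v\in V_x$ has an associated point $x_v\in S_x$ with

$$x_v-x=\theta t\,v+o(\theta^2t).$$

Choose a unit vector $w\in V_x$ with $\|P_{z_0}w\|=\theta$, and put $x'=x_w$. Step 3 at $x'$ gives, uniformly in $v$,

$$\theta t\,P_{x'}v=P_{x'}(x_v-x')-P_{x'}(x-x')+o(\theta^2t)=o(\theta^2t).$$

Thus $\|P_{x'}-P_x\|=o(\theta)$. The map $Z=T-I$ on $H_x$ therefore satisfies $\|Q_xZ\|=o(\theta)$.

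*Step 5.* Let $z=x+h$ with $h\in H_x$, $\|h\|=Kt$. Lemma 2.3 c) gives $z'\in S_z$ with

$$u:=z'-z=\theta t\,w+Zh+o(\theta^2t).$$

Then $Q_xu=\theta t\,w+o(\theta t)$, so eventually $\|u\|\le3\theta t$ by Lemma 2.3 a). Hence $z,z'$ are close, and $P_zu=o(\theta^2t)$ by Step 3. Consequently

$$(P_x-P_z)u=P_xZh+o(\theta^2t). \tag{2.14}$$

By (2.12), the left side has norm at most $6K^{1/2}\theta^2t$. So $\|P_xZ\|\le6K^{-1/2}\theta^2+o(\theta^2)$ for every $K$, that is, $\|P_xZ\|=o(\theta^2)$.

Finally take $z=z_0$ in (2.14). The right side is $o(\theta^2t)$, while $u=\theta t\,w+o(\theta t)$ and $\|P_x-P_{z_0}\|=\theta$. It follows that $\|P_{z_0}w\|=o(\theta)$, contrary to the choice of $w$. ■

## 3. Local Convergence — the Constant Rank Case

We return to general $x^*$ and $R$. The quantity that contracts is the distance from $x^*$ to the level set of the current iterate. The motion along the solution set is estimated separately.

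**Theorem 3.1** *Let $F$ be $C^2$, let $F'$ have constant rank $r$ with $1\le r<n$, and let (2.2) hold at a stationary point $x^*$. Put $\nu=\omega$ if $r=1$, and $\nu=1/R$ otherwise. There are absolute constants $c,C>0$ such that, whenever*

$$\rho:=\|x^0-x^*\|\le\frac{c\,\delta}\omega,\qquad E:=\rho+\frac{\nu^{1/2}\rho^{3/2}}{\delta}\le cR, \tag{3.1}$$

*the iterates (2.1) are well defined and converge to a stationary point $x^\infty$ with $F(x^\infty)=F(x^*)$. They satisfy*

$$\|x^k-x^*\|\le CE,\qquad\|x^k-x^\infty\|\le CE\,(1-\delta/2)^k. \tag{3.2}$$

**Proof.** Normalize $x^*=0$, $R=1$, and let $\rho_k=\operatorname{dist}(0,S_{x^k})$. We prove by induction that

$$\rho_k\le\rho\,(1-\delta/2)^k,\qquad\|x^k\|\le C_1E, \tag{3.3}$$

with an absolute constant $C_1\ge1$ determined below. For $c$ small in terms of $C_1$, all points in the induction step lie in $B_{a/2}$. The other constants do not depend on $C_1$.

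Let $q\in S_{x^k}$ be nearest to $0$, and put $\Delta q=-F'(q)^+F(q)$. The pair $(q,0)$ is normal, so the splitting used in [5] applies at $q$:

$$q+\Delta q=\big[F'(q)^+(F(0)-F(q))+q\big]-\big(F'(q)^+-F'(0)^+\big)F(0).$$

By (2.3) and (2.2.b),

$$\|q+\Delta q\|\le(\lambda+\tfrac\omega2\rho_k)\rho_k\le\rho_k.$$

Lemma 2.2 a) gives $\Delta x^k=F'(x^k)^+F'(q)\Delta q$, so $\|\Delta x^k\|\le4\rho_k$. Now Lemma 2.3 c), with $x=x^k$, $x'=q$ and $h=\Delta x^k$, yields

$$\rho_{k+1}\le\|q+\Delta q\|+C\omega\rho_k^2\le(\lambda+C\omega\rho_k)\rho_k\le(1-\delta/2)\rho_k.$$

For $j\le k+1$, let $p_j\in S_0$ be nearest to $x^j$, and put $e_j=x^j-p_j$. Apply Lemma 2.2 c) with $x'=x^j$, $z=0$, and $x$ a point of $S_{x^j}$ nearest to $0$. This gives $\|e_j\|\le C\rho_j$.

For $j\le k$, the three pairs

$$(p_j,x^j),\qquad(x^j,x^{j+1}),\qquad(p_{j+1},x^{j+1})$$

are normal and have length at most $C\rho_j$. By Proposition 2.4, the projections $P$ at these four points differ by at most $C(\nu\rho_j)^{1/2}$. Since $p_{j+1}-p_j=e_j+\Delta x^j-e_{j+1}$, Lemma 2.3 a) gives

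$$\|p_{j+1}-p_j\|\le2\|Q_{x^j}(e_j-e_{j+1})\|\le C\nu^{1/2}\rho_j^{3/2}. \tag{3.4}$$

Summing (3.4) and using $\|p_0\|\le2\rho$, we get $\|x^{k+1}\|\le CE$. This determines $C_1$ and completes the induction.

By (3.3) and (3.4), $p_k$ and $x^k$ tend to a common limit $x^\infty\in S_0$ at the stated rate. It is stationary because $\Pi_{x^\infty}F(x^\infty)=\Pi_0F(0)=0$. ■

If the nullspace projection has Lipschitz constant $\Lambda$, as envisaged in [5], the right side of (3.4) may be replaced by $C\Lambda\rho_j^2$. The theorem then also holds with $E=\rho+\Lambda\rho^2/\delta$.

## 4. A Counter–Example with Maximal Drift

In the following example the iterates jump back and forth across a line of solutions. A small ripple tilts each of about $1/\delta$ successive corrections by the angle $\sqrt{\omega\rho}$, up to a constant factor, always towards the same end of the line. The ripple varies rapidly only in a direction that is almost orthogonal to every row space, so (2.2.a) hardly registers it.

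**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $1\le r<\min\{m,n\}$, $\omega>0$, $9/10\le\lambda<1$ and $0<\rho\le c\,\delta/\omega$. Then there is a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^m$ of constant rank $r$ that satisfies (2.2.a, b) on $D=\mathbb R^n$ at a global minimizer $x^*$, and there is a starting point with $\|x^0-x^*\|=\rho$ whose iterates converge to a point $x^\infty$ with*

$$\|x^\infty-x^*\|\ge c\,\frac{\omega^{1/2}\rho^{3/2}}{1-\lambda}. \tag{4.1}$$

**Proof.** It suffices to treat $m=n=2$, $r=1$. The general case follows by passing to $(x,\hat x,\tilde x)\mapsto(F(x),\hat x,0)$ with $\hat x\in\mathbb R^{r-1}$. By scaling, it also suffices to obtain (2.2.a) with one absolute constant $\omega_0$, for all $\rho\le c\,\delta$.

We first prescribe the orbit. Starting from $(\xi_0,\eta_0)=(\rho,0)$, let

$$\xi_{k+1}=\xi_k-\frac{2\lambda\sin\xi_k}{1+\rho},\qquad\eta_{k+1}=\eta_k+\frac{2\lambda\rho^{1/2}|\sin\xi_k|}{1+\rho} \tag{4.2}$$

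for $0\le k<J:=\lfloor1/(10\delta)\rfloor$. For $\rho\le\delta\le1/10$, induction gives

$$1-5\delta\le-\xi_{k+1}/\xi_k\le1-2\delta.$$

Hence

$$\frac\rho2\le|\xi_k|\le\rho,\qquad\eta_{k+1}-\eta_k\ge\frac{\rho^{3/2}}2,\qquad\eta_J\ge\frac{\rho^{3/2}}{40\,\delta}. \tag{4.3}$$

Fix an odd $C^\infty$ function $\chi$ equal to $1$ on $[\frac12,\infty)$. Fix also a $C^\infty$ function $\beta$, supported in $(-\frac14,\frac14)$, with $\beta(0)=0$ and $\beta'(0)=1$. For $x=(\xi,\eta)$ define

$$f(x)=\xi-\rho^2\chi\Big(\frac\xi\rho\Big)\sum_{k<J}\beta\Big(\frac{\eta-\eta_k}{\rho^{3/2}}\Big),\qquad
F(x)=\begin{pmatrix}\sin f(x)\\2\lambda-\cos f(x)\end{pmatrix}. \tag{4.4}$$

By (4.3) the summands have disjoint supports. Therefore, on all of $\mathbb R^2$,

$$|f_\xi-1|\le C\rho,\quad|f_\eta|\le C\rho^{1/2},\quad|f_{\xi\xi}|\le C,\quad|f_{\xi\eta}|\le C\rho^{-1/2},\quad|f_{\eta\eta}|\le C\rho^{-1}. \tag{4.5}$$

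For small $c$ the Jacobian has rank one everywhere, and

$$F'(x)^+=\frac{\nabla f}{\|\nabla f\|^2}\,(\cos f,\ \sin f),\qquad F'(x)^+F(x)=2\lambda\sin f\,\frac{\nabla f}{\|\nabla f\|^2}. \tag{4.6}$$

Since $\|F\|^2=1+4\lambda^2-4\lambda\cos f$ and $f(0,\eta)=0$, the line $\xi=0$ consists of global minimizers. We take $x^*=0$.

To verify (2.2.a), let $v=(v_1,v_2)\in H_x$. Then $v$ is parallel to $\nabla f(x)$, so $|v_2|\le C\rho^{1/2}\|v\|$. By (4.5), $|f''(z)[v,v]|\le C\|v\|^2$ at *every* point $z$. Hence

$$\|F''(z)[v,v]\|\le|f''(z)[v,v]|+|f'(z)v|^2\le C\|v\|^2.$$

As $\|F'(x)^+\|\le2$, integration gives (2.2.a) with an absolute constant $\omega_0$.

To verify (2.2.b), note that $|f(x)|\le(1+C\rho)|\xi|$. For $\rho\le c\,\delta$ with $c$ small,

$$\|F'(x)^+F(0)\|=\frac{(1-2\delta)|\sin f|}{\|\nabla f\|}\le(1-2\delta)\frac{1+C\rho}{1-C\rho}\,|\xi|\le\lambda\|x\|.$$

At the points $(\xi_k,\eta_k)$ with $k<J$ we have

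$$f=\xi_k,\qquad\nabla f=(1,\,-\rho^{1/2}\operatorname{sign}\xi_k)^T.$$

By (4.6), the recursion (4.2) is therefore exactly the Gauss–Newton iteration. Near the line $\eta=\eta_J$ we have $f=\xi$. The later iterates thus stay on this line and obey $\xi\mapsto\xi-2\lambda\sin\xi$, which multiplies $|\xi|$ by at most $1-2\delta$. They converge to $x^\infty=(0,\eta_J)$, and (4.3) proves (4.1). ■

The example also satisfies (2.2.a) with $F'(x)^+$ replaced by $F'(y)^+$ for arbitrary $y$. Its nullspace projection is globally Lipschitz continuous, with a constant of order $1/\rho$. The restriction $v\in H_x$ is essential to the construction, since $f_{\eta\eta}$ is of order $1/\rho$. Moreover, $(x^0,x^1)$ is a normal pair of length $O(\rho)$ whose projections differ by at least $c(\omega\rho)^{1/2}$. So the exponent in Proposition 2.4 is optimal.

Together with $\|x^0-x^*\|=\rho$, Theorem 4.1 shows that the first bound in (3.2) is sharp up to an absolute factor when $r=1$ or $R=2/\omega$.

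To compare with Theorem 2.1, fix $m,n,r,\omega,\lambda$ and $R\in[\sigma,2/\omega]$. Let $\rho_*$ be the supremum of all $\rho$ such that, for every $C^2$ problem of constant rank $r$ satisfying (2.2), all iterations starting in $B_\rho(x^*)$ remain in $B_\sigma(x^*)$ and converge to a stationary point. For $R=\sigma$ this is the best convergence radius that (2.2) can guarantee, because $D$ may be $B_\sigma(x^*)$ itself. Theorem 2.1 says that $\rho_*=\sigma$ if $r=n$.

**Corollary 4.2** *Let $1\le r<\min\{m,n\}$. If $r=1$, or if $R=2/\omega$, then*

$$c\,\frac{(1-\lambda)^{4/3}}\omega\le\rho_*\le C\,\frac{(1-\lambda)^{4/3}}\omega. \tag{4.7}$$

*In the remaining cases the upper bound still holds, and the lower bound holds with the additional factor $(\omega R)^{1/3}$.*

**Proof.** Let $\rho\le c\,(\omega/\nu)^{1/3}\delta^{4/3}/\omega$ with $c$ small. Then (3.1) holds and $CE<\sigma$ in (3.2). This proves the lower bounds.

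For the upper bound take $\rho=K\delta^{4/3}/\omega$, with an absolute constant $K$ so large that the right side of (4.1) exceeds $\sigma$. Theorem 4.1 applies for all $\delta$ below an absolute constant $\delta_0$, and its iterates leave $B_\sigma(x^*)$. For $\delta\ge\delta_0$ the trivial bound $\rho_*\le\sigma$ suffices. ■

Thus, under the row–space condition, no fixed fraction of the radius of Theorem 2.1 survives for deficient rank as $\lambda\to1$. For $r\ge2$ and $R=\sigma$, the corollary places the exponent of $1-\lambda$ between $4/3$ and $5/3$. Its exact value in that case is not determined here.
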